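# Missing Data Recovery for High-dimensional Signals with Unknown Semidefinite-Representable Structures

Claude

*Autonomous unpublished manuscript*

***Abstract*—A convex program can recover a structured signal from few measurements when the structure is known. We show that, for the columns of a sufficiently wide matrix, the structure need not be known. Suppose that the columns lie in an unknown convex subset of $\mathbb R^n$ that has Gaussian width at most $w\ge1$ and is a projection of a $K\times K$ linear matrix inequality. Suppose also that the noisy columns have norm at most one and entries of size $O(1/\sqrt n)$. For every fixed $\gamma>0$, one method attains mean squared error $\epsilon$ per column from $O((w^4\epsilon^{-4}\log^5 2K)^{1+\gamma})$ uniformly sampled entries per column. The required number of columns and the time per column are polynomial in $n$ and $K$. No distribution of the columns is assumed. For linear images of nuclear norm balls, which cover unions and sums of incoherent subspaces, we obtain a sharper bound. The main tool is an inequality relating the width and the size of a semidefinite model to the inner products among its points.**

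***Index Terms*—Missing data recovery, high-rank matrix completion, semidefinite representation, Gaussian width, sum of subspaces**

## I. Introduction

Low-rank matrix completion recovers missing entries without being told which subspace contains the data. Many datasets, including power system measurements taken during several disturbances, have high rank although each column has few degrees of freedom. Their structure is nonlinear, and it must be learned from the incomplete columns themselves.

This problem has been studied one model at a time. Examples are unions of subspaces [2], [3] and algebraic varieties [4]. Gao, Wang, Chow, Berger, and Seversky [1] introduced the "union and sums of subspaces" model, in which a column belongs to one of $k$ subspaces of dimension $r$ or to a sum of two of them. Their noiseless guarantee uses $O(r^2\log^3 n)$ entries per column. It requires separated subspaces, a regular distribution of points, a very small fraction of columns in sums, and super-polynomially many columns. They propose the study of more strongly nonlinear models as a future direction.

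A general theory is available when the structure is *known*. One encloses the signals in a convex set, and the squared Gaussian width $w^2$ governs the number of measurements [5], [6]. The recovery program is tractable when this set has a small semidefinite representation. Linear and second-order cone programs are special cases.

We ask whether every structure that can be exploited in this way when it is known can also be exploited when it is unknown. The main contribution of this paper is an affirmative answer for approximate recovery of wide matrices with bounded, spread-out columns, at a nearly quadratic cost in observations. A single method handles all semidefinite models of size $K$ and width $w$. At constant accuracy it needs $(w^4\log^5 2K)^{1+\gamma}$ entries per column, up to a constant, with polynomially many columns and polynomial time (Theorem 1 and Corollary 1). In particular, suppose that some semidefinite regularizer of polynomial size would recover each column from $m_0$ Gaussian measurements. Then our method needs about $m_0^2$ entries per column and is never shown the regularizer (Corollary 2).

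The second contribution is the geometric fact behind this result. A semidefinite model cannot be both small and narrow while containing a population whose inner products have small high moments (Theorem 2). Every such model therefore leaves a trace in the moments of the recovery residual, and our method uses this trace to build its own regularizer.

For sums of $s$ incoherent subspaces with bounded coefficients, the same method needs about $(sr\log(2kr))^{1+\gamma}$ entries per column (Corollary 3). All guarantees concern mean squared error. We do not claim exact recovery or identification of the model, and the polynomial exponents are large.

Section II formulates the problem. Section III presents the method and its guarantees. Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

### A. Problem formulation and assumptions

Let $X\in\mathbb R^{n\times N}$ be a fixed matrix, and let $\tilde X=X+\xi$. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. The letters $C,c$ denote positive absolute constants, and $g$ is a standard Gaussian vector. We make two assumptions.

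**A1 (Boundedness).** For a known $\nu\ge1$, every column of $\tilde X$ lies almost surely in
$$\mathcal B=\{z\in\mathbb R^n:\ \|z\|\le1,\ \|z\|_\infty\le\nu/\sqrt n\}.$$

**A2 (Noise and sampling).** The entries of $\xi$ are independent and have mean zero. Each entry of $\tilde X$ is observed with a known probability $p_0$, independently of everything else.

The columns of $X$ also lie in $\mathcal B$, by convexity. Let $m=np_0$ be the expected number of observations per column. The recovery error of an estimate $\hat X$ is
$$\operatorname{err}(\hat X)=\mathbb E\|\hat X-X\|_F^2/N .$$

A set has a *semidefinite representation of size $K$* if it has the form
$$\mathcal C=\{\pi(u):\ u\in\mathbb R^q,\ F(u)\succeq0\},\tag{1}$$
where $\pi$ is an affine map into $\mathbb R^n$ and $F$ is an affine map into the symmetric $K\times K$ matrices. A *semidefinite model* is a nonempty bounded set of this form. Its *width* is $\mathbb E\|g\|_{\mathcal C}$, where $\|g\|_{\mathcal C}=\sup_{x\in\mathcal C}|\langle g,x\rangle|$. The problem is to estimate $X$ when its columns lie in or near a model for which neither $\pi$ nor $F$ is known.

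Our method works with a special family of models. A *pencil of size $K$* is a map
$$L(z)=\frac1{\sqrt n}\sum_{a=1}^n z_aA_a,\qquad \|A_a\|\le1,\tag{2}$$
where the matrices $A_a$ have at most $K$ rows and $K$ columns. Its adjoint is $(L^*Z)_a=\langle A_a,Z\rangle/\sqrt n$. Note that $\|L(z)\|\le\|z\|$ and $\|L^*Z\|\le\|Z\|_*$. The block-diagonal sum $L\oplus L'$ of two pencils is a pencil.

We work in real arithmetic and treat eigendecompositions and convex programs of polynomial size as exactly solvable in polynomial time.

### B. Motivation and connections to existing works

In [1], each disturbance generates a subspace, and a measurement channel records a sum of a few disturbances. Neither the subspaces nor the sums are known to the operator. Formulation (1) allows each disturbance to generate its own unknown convex family of waveforms (Section IV-A).

Guarantees for general convex structures [5]–[7] assume that the regularizer is given. Soh and Chandrasekaran [8] learn linear images of nuclear norm balls from complete data, with a local convergence guarantee.

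The closest distribution-free results concern a finite dictionary of $k$ vectors. Maurer, Pontil, and Romera-Paredes [9] give statistical bounds for a nonconvex estimator. Hazan and Ma [10] use a sum-of-squares relaxation to encode signals by sampled entries. Their overhead is $k^{1/p}$ with $n^{O(p)}$ training signals. Bhaskara and Tai [11] build an approximate dictionary from fully observed residuals. We know of no earlier polynomial-time completion guarantee for unknown models of the general form (1).

The method draws on several existing ideas. Greedy enlargement of a model, and the use of one residual as a test direction for the others, appear in [11]. Sequential compression of high-order moments is due to Li and Liu [12]; see also [13] and the matrix product state learner of [14]. The program in Subroutine 3 is modeled on Gram-matrix descriptions of quantum query algorithms [15]. Subroutine 1 adapts the estimator of [16].

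The proof of Theorem 2 follows the strategy of Lee, Raghavendra, and Steurer [17], who replace a semidefinite certificate by low-degree squares. Its truncation step is in the spirit of pseudo-calibration [18], and moments of inner products are a standard quantity in the low-degree method [19]. The additional ingredient is Lemma 2. It alternates Gaussian smoothing with the map $A\mapsto4(A-A^2)$ and produces squares with an exponentially small remainder.

## III. Missing Data Recovery Method and the Performance Guarantee

### A. Missing data recovery method

The method maintains a pencil $L$ and completes each column by a nuclear norm program built from $L$ (Subroutine 1). It estimates compressed moments of the residuals (Subroutine 2). A semidefinite program then either finds a pencil that is large on some residuals or shows that no small pencil is (Subroutine 3). In the first case the new pencil is appended to $L$, and the process repeats (Subroutine 4).

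The only free parameter is an integer $t\ge1$. Define
$$\lambda=\sqrt{\frac{30t\log m}{m}},\quad \eta=\frac{\lambda^{2t}}{16t^2},\quad T=\lceil\lambda^{-2t-2}\rceil,\quad p_1=\frac{\eta}{8Tt},\quad \Lambda=\frac{64n}{\eta^3}.\tag{3}$$

From the observed positions of a column $\tilde x$ we generate independent Bernoulli masks: $\omega_0$ of rate $p_0/2$, and $\omega_1,\dots,\omega_{2t}$ of rate $p_0/(4t)$. Their union has rate at most $p_0$. Hence they can be generated by thinning the observed positions and then sampling the masks conditionally on their union. Let $y_i$ equal $\tilde x$ on $\omega_i$ and zero elsewhere, divided by the rate of $\omega_i$.

Let $\Psi(z)=\max_{u\in\mathcal B}\{\langle u,z\rangle-\|u\|^2/2\}$. This function is convex and vanishes at zero. Its gradient is the Euclidean projection $\mathcal P_{\mathcal B}$, which is 1-Lipschitz.

---

**Subroutine 1** Column Completion

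**Input:** A pencil $L$ and the vector $y_0$.

Find a maximizer $\hat Z$ of
$$\Gamma_L=\max_{\|Z\|_*\le2/\lambda}\ \langle y_0,L^*Z\rangle-\Psi(L^*Z)-2\lambda\|Z\|_* .\tag{4}$$

**Return:** $\hat x=\mathcal P_{\mathcal B}(L^*\hat Z)$.

---

**Subroutine 2** Compression of Residual Moments

**Input:** A pencil $L$. Set $f_0=1$ and $d_0=1$. For $j=1,\dots,t$:

(i) Define $h_j(z_1,\dots,z_j)=f_{j-1}(z_1,\dots,z_{j-1})\otimes z_j$.

(ii) Form a batch by selecting each unused column independently with probability $p_1$.

(iii) For each selected column, compute $\hat x$ by Subroutine 1 and put $v_i=(y_i-\hat x)/4$. Let $\zeta$ and $\zeta'$ be the projections of $h_j(v_1,\dots,v_j)$ and $h_j(v_{t+1},\dots,v_{t+j})$ onto the centered ball of radius $\sqrt\Lambda$. Put $Y=(\zeta\zeta'^T+\zeta'\zeta^T)/2$.

(iv) Let $\hat\Sigma_j$ be the sum of these matrices $Y$, divided by $p_1N$. Let the $d_j$ rows of $Q_j$ be orthonormal eigenvectors for all its eigenvalues above $2\eta$. Define $f_j=Q_jh_j$. Abort if $d_j>1/\eta$.

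**Return:** $Q_1,\dots,Q_t$ and $\hat\Sigma_t$.

---

**Subroutine 3** Pencil Extraction

**Input:** The output of Subroutine 2.

(i) With $G_0=1$ and $G_j=Q_jH_jQ_j^T$, solve
$$\begin{aligned}\mathrm{val}=\max_{H_1,\dots,H_t\succeq0}\ &\operatorname{tr}(G_tQ_t\hat\Sigma_tQ_t^T)\\ \text{s.t. }\ &(I\otimes e_a)^TH_j(I\otimes e_a)\preceq G_{j-1}/n\quad\forall j,a.\end{aligned}\tag{5}$$
The value is zero if some $d_j=0$. If $\mathrm{val}\le9\lambda^{2t}$, return "stop".

(ii) Put $R_j=G_j^{1/2}$. Take a polar decomposition $H_j^{1/2}Q_j^T=O_jR_j$ with $O_j^TO_j=I$, and put $V_j=O_j^TH_j^{1/2}$. Define $S_j$ as in (2) with the matrices $\sqrt n\,V_j(I\otimes e_a)R_{j-1}^\dagger$, where $\dagger$ is the pseudoinverse.

**Return:** $L'=S_1\oplus\dots\oplus S_t$.

---

**Subroutine 4** Model Refinement and Recovery

Start with the zero pencil $L$ of size one. For at most $T$ rounds, run Subroutines 2 and 3 and replace $L$ by $L\oplus L'$. Leave the loop upon "stop".

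**Return:** The matrix $\hat X$ obtained by applying Subroutine 1 to every column, or $\hat X=0$ after an abort.

---

### B. Performance analysis for general semidefinite models

Theorem 1 compares the method with all semidefinite models at once. The columns need not lie exactly in any of them.

**Theorem 1.** *Assume **A1** and **A2**. Suppose that $m\ge2$ and*
$$m\ge30\nu^2t\log m,\qquad N\ge n\log(2n)\,m^{Ct}.\tag{6}$$
*The method runs in time $Nn^{O(1)}m^{O(t)}$. For every semidefinite model $\mathcal C$ of size $K$ and width at most $w$, where $w\ge1$, and every matrix $X^\circ$ with columns in $\mathcal C$,*
$$\operatorname{err}(\hat X)\le\frac{\|X-X^\circ\|_F^2}{N}+C\,w\,K^{2/t}\log(2K)\Big(\frac{\nu^2t\log m}{m}\Big)^{1/4}.\tag{7}$$

The parameter $t$ appears in the exponent of $m$ but not in that of $n$. It can therefore grow with $K$ at polynomial cost. For $\gamma,\epsilon\in(0,1]$, choose
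$$t=1+\Big\lfloor\frac{32\log K}{\gamma\log m}\Big\rfloor,\qquad\text{and assume}\qquad N\ge n\log(2n)\,m^{C}K^{C/\gamma}.\tag{8}$$

**Corollary 1.** *Assume **A1**, **A2**, and (8). Suppose that the columns of $X$ lie in a semidefinite model of size $K$ and width at most $w$, where $w\ge1$. If*
$$m\ge\Big(\frac{C\nu^2w^4\log^5(2K)}{\gamma\epsilon^4}\Big)^{1+\gamma},\tag{9}$$
*then $\operatorname{err}(\hat X)\le\epsilon$, and the running time is $Nn^{O(1)}K^{O(1/\gamma)}$.*

For example, let $K$ be polynomial in $n$, and let $w$, $\nu$, and $1/\epsilon$ be polylogarithmic. Then polylogarithmically many entries per column suffice, although $X$ may have full rank. The hypothesis on the width can also be replaced by an operational one.

**Corollary 2.** *Assume **A1** and **A2**. Let $f$ be a convex function, finite on the columns of $X$, whose sublevel sets have semidefinite representations of size $K_0$. Suppose that each column $x$ is, with probability at least $1/2$, the unique minimizer of $f(z)$ subject to $Gz=Gx$, where $G$ is a standard Gaussian matrix with $m_0\ge1$ rows. Then Corollary 1 applies with $K=K_0+n+1$ and $w=C\sqrt{m_0}$.*

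These results rest on the following inequality, which does not involve missing data.

**Theorem 2.** *Let $\mathcal C$ be a semidefinite model of size $K$ and width at most $w$, where $w>0$. Let $(v,x)$ be a random pair in which $\|v\|\le1$ and $x$ takes finitely many values in $\mathcal C$. Let $v'$ be an independent copy of $v$. If $\mathbb E\langle v,v'\rangle^{2t}\le\tau^{2t}$ for an integer $t\ge1$ and some $\tau>0$, then*
$$\mathbb E\langle v,x\rangle\le C\,w\,K^{2/t}\log(2K)\sqrt\tau.\tag{10}$$

We apply it with $v$ equal to a scaled residual. Once the residuals of different columns are nearly orthogonal, no small and narrow model can explain them further.

### C. Performance analysis for unions and sums of subspaces

The fourth root in (7) becomes a square root when the model is itself given by a pencil.

**Theorem 3.** *Assume **A1**, **A2**, $m\ge2$, and (6). Let $L^\circ$ be any pencil of size $K$, and let $B\ge1$. For every $X^\circ$ with columns in $\{(L^\circ)^*Z:\|Z\|_*\le B\}$,*
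$$\operatorname{err}(\hat X)\le\frac{\|X-X^\circ\|_F^2}{N}+CBK^{1/(2t)}\sqrt{\frac{t\log m}{m}}.\tag{11}$$

**Corollary 3.** *Assume **A1**, **A2**, and (8) with $K=kr$. Let $U^1,\dots,U^k\in\mathbb R^{n\times r}$ have rows of norm at most $\sqrt{\mu r/n}$, where $\mu\ge1$. Suppose that each column of $X$ equals $\sum_iU^i\alpha_i$, with at most $s$ nonzero terms and $\sum_i\|\alpha_i\|^2\le1$. If*
$$m\ge\Big(\frac{C(\mu sr+\nu^2)\log(2kr)}{\gamma\epsilon^2}\Big)^{1+\gamma},\tag{12}$$
*then $\operatorname{err}(\hat X)\le\epsilon$, and the running time is $Nn^{O(1)}(kr)^{O(1/\gamma)}$.*

After a constant rescaling, the model of [1] has $s=2$ and $\nu^2\le\mu r$. Thus, for approximate recovery, the separation assumption, the distribution assumption, and the limit on columns in sums can all be removed. Polynomially many columns suffice.

## IV. Examples

The examples below are analytical. We report no numerical experiments.

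### A. Unions and sums of nonlinear models

Suppose that event $i$ generates signals in an unknown semidefinite model $\mathcal C_i$ inside the unit ball, with size $K_0$ and width at most $w_0$. Suppose that each column combines at most $s$ of $k$ events, with a coefficient vector of norm at most one. Then all columns lie in $\sqrt s\operatorname{conv}\bigcup_i(\pm\mathcal C_i)$.

Homogenizing the individual matrix inequalities gives a representation of size $O(kK_0)$. Gaussian concentration bounds the width by $\sqrt s\,(w_0+\sqrt{2\log k})$. Corollary 1 therefore applies, and the number of entries per column is polylogarithmic in $kK_0$.

### B. Positive semidefinite factorizations

Let $X_{al}=\operatorname{tr}(E_a\rho_l)/\sqrt n$, where $0\preceq E_a\preceq I$ and the $\rho_l$ are $K\times K$ positive semidefinite matrices of trace one. Each observation may be a single Bernoulli outcome, scaled by $1/\sqrt n$. Theorem 3 applies with $B=\nu=1$. Under (8), $(C\gamma^{-1}\epsilon^{-2}\log 2K)^{1+\gamma}$ entries per column suffice, although both factors are unknown.

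### C. A limit on all semidefinite models

Theorem 2 also shows when no good model exists. Take $v=x=u\otimes u\otimes u$, with $u$ uniform on $\{\pm d^{-1/2}\}^d$. Khintchine's inequality gives $\tau=(6t/d)^{3/2}$. Choosing $t=\lceil\log2K\rceil$, we find that every model of size $K$ containing these tensors has
$$w\ge c\,d^{3/4}/\log^{7/4}(2K).$$
Their convex hull, in contrast, has width $O(\sqrt d)$.

For $u\otimes u$ one has $\tau=4t/d$, and the nuclear norm ball has size $O(d)$ and width $O(\sqrt d)$. Hence the exponent of $\tau$ in (10) cannot be increased.

## V. Conclusion

For bounded, spread-out columns and uniform sampling, one polynomial-time method approximately completes every sufficiently wide matrix whose columns have a small and narrow semidefinite model. Not knowing the model costs at most a nearly quadratic increase in observations per column, up to logarithmic factors. We do not know whether this increase is necessary. Practical running times and correlated data losses also remain open.

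## Appendix

### A. Proof of Theorem 2

Write $(P_\delta f)(y)=\mathbb Ef(y+\sqrt\delta g)$, so that $P_\delta P_{\delta'}=P_{\delta+\delta'}$. We use three lemmas, proved in Appendix B. The first is a version of the factorization theorem of [20] with a rescaling as in [21].

**Lemma 1.** *Let $\mathcal X\subset\mathcal C$ be finite and let $W>0$. For some $D\le K+1$, there are $D\times D$ matrices $\rho_x\succeq0$ with $\operatorname{tr}\rho_x\le D$ and a measurable symmetric matrix function $M$ such that*
$$\operatorname{tr}(M(y)\rho_x)=\tfrac12\big(1-\langle y,x\rangle/W\big)\qquad\forall y\in\mathbb R^n,\ x\in\mathcal X.\tag{13}$$
*If $\|y\|_{\mathcal C}\le W$, then $0\preceq M(y)\preceq I$. Otherwise $\|M(y)\|_F\le2\|y\|_{\mathcal C}/W$.*

**Lemma 2.** *Let $\sigma$ be a measurable matrix function with $0\preceq\sigma\preceq I$. Let $J\ge1$ and $\delta=1/(J+1)$. There are functions $\sigma_0,\dots,\sigma_J$ with $0\preceq\sigma_j\preceq I$ such that*
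$$P_1\sigma=\sum_{j=0}^{J-1}4^{-j}P_{(J-j)\delta}\big[(P_\delta\sigma_j)^2\big]+4^{-J}P_\delta\sigma_J.\tag{14}$$

**Lemma 3.** *Let $v$ be as in Theorem 2. Fix $y$, and let $f$ be a matrix function with $\mathbb E\|f(y+\sqrt\delta g)\|_F^2\le b^2$. Then $(P_\delta f)(y+\beta v)=\sum_{i\ge0}\beta^if_i(v)$ for all $\beta\in\mathbb R$, where $\|f_i(v)\|_F^2\le b^2\delta^{-i}/i!$ for all $i$. Moreover,*
$$\mathbb E\|f_i(v)\|_F^2\le b^2(\tau/\delta)^i\qquad\text{for }i\le t.\tag{15}$$

*Step 1: Squares and a small remainder.* The function $\|\cdot\|_{\mathcal C}$ is Lipschitz with constant $\sup_{x\in\mathcal C}\|x\|\le\sqrt{\pi/2}\,w$. Apply Lemma 1 to the support of $x$, with $W=Cw\sqrt{\log2K}$. Write $M=\sigma+M'$, where $\sigma(y)=M(y)\mathbf 1\{\|y\|_{\mathcal C}\le W\}$. For large enough $C$, Gaussian concentration gives $\mathbb E\|M'(g)\|_F^2\le(16D)^{-2}$.

Apply Lemma 2 with the least $J$ such that $4^J\ge16D^{3/2}$. Then $1/\delta=O(\log2K)$. Put $R=4^{-J}\sigma_J+P_{1-\delta}M'$. Jensen's inequality gives
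$$\big(\mathbb E\|R(\sqrt\delta g)\|_F^2\big)^{1/2}\le4^{-J}\sqrt D+\frac1{16D}\le\frac1{8D}.\tag{16}$$

The right side of (13) is affine in $y$, so it is unchanged by $P_1$. Apply $P_1$ to (13), set $y=\beta v$, and average over $(v,x)$. With $a=\mathbb E\langle v,x\rangle$, we obtain
$$\tfrac12(1-\beta a/W)=\|\phi(\beta)\|_{\mathcal H}^2+e(\beta)\qquad\forall\beta\in\mathbb R,\tag{17}$$
where
$$\phi(\beta)=\Big(2^{-j}(P_\delta\sigma_j)\big(\sqrt{(J-j)\delta}\,g+\beta v\big)\rho_x^{1/2}\Big)_{j<J},\qquad e(\beta)=\mathbb E\operatorname{tr}\big((P_\delta R)(\beta v)\rho_x\big).$$
Here $g$ is independent of $(v,x)$. The Hilbert space $\mathcal H$ consists of random tuples of matrices, with squared norm $\sum_j\mathbb E\|\cdot\|_F^2$.

*Step 2: Coefficient bounds.* By the first bound of Lemma 3, the series $\phi(\beta)=\sum_i\beta^i\phi_i$ and $e(\beta)=\sum_i\beta^ie_i$ converge absolutely for all $\beta$. Put $\kappa=\sqrt{\tau/\delta}$. Apply (15) to $\sigma_j$, conditionally on $g$ and with $b^2=D$. Apply it also to $R$, using (16). Since $\|\rho_x\|\le\|\rho_x\|_F\le D$,
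$$\|\phi_i\|_{\mathcal H}^2\le\tfrac43D^2\kappa^{2i},\qquad|e_i|\le\kappa^i/8\qquad\text{for }i\le t.\tag{18}$$

*Step 3: Truncation.* Retain the terms of degree at most $t$ on both sides of (17). The left side is unchanged, so
$$\tfrac12(1-\beta a/W)=\Big\|\sum_{i\le t}\beta^i\phi_i\Big\|_{\mathcal H}^2-\sum_{\substack{i,i'\le t\\ i+i'>t}}\beta^{i+i'}\langle\phi_i,\phi_{i'}\rangle+\sum_{i\le t}\beta^ie_i .$$
Choose $\beta>0$ so that $\theta:=2\kappa\beta=\frac12(8D^2)^{-1/t}$. At most $2^d$ pairs have $i+i'=d$. By (18), the middle sum is at most $\frac43D^2\sum_{d>t}\theta^d\le\frac16$ in absolute value. The last sum is at most $\frac16$ in absolute value, because $\kappa\beta\le\frac14$. The first term is nonnegative.

Therefore $\beta a/W\le2$, and
$$a\le8W\kappa(8D^2)^{1/t}\le CwK^{2/t}\log(2K)\sqrt\tau.\qquad\square$$

### B. Proofs of Lemmas 1–3

*Proof of Lemma 1.* For each $x\in\mathcal X$, choose $u_x$ with $\pi(u_x)=x$ and $F(u_x)\succeq0$. Let $\mathcal A$ be the affine hull of these points. On $\mathcal A$, every matrix $F(u)$ has range inside that of $\sum_xF(u_x)$. Restrict $F$ to this range and append a constant diagonal block equal to 1. Call the result $F'$, and let $D$ be its size. On $\mathcal A$, the conditions $F'\succeq0$ and $F\succeq0$ are equivalent.

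Let $\bar u$ maximize $\det F'$ over the convex hull of the $u_x$. The maximum is positive, since $F'$ is positive definite at their barycenter. Put
$$\rho(u)=F'(\bar u)^{-1/2}F'(u)F'(\bar u)^{-1/2},\qquad\rho_x=\rho(u_x).$$
First-order optimality of $\bar u$ gives $\operatorname{tr}(\rho_x-I)\le0$.

Let $\|y\|_{\mathcal C}\le W$. The affine function $\frac12(1-\langle y,\pi(u)\rangle/W)$ is nonnegative on $\{u\in\mathcal A:\rho(u)\succeq0\}$, and $\bar u$ is strictly feasible. By semidefinite duality, this function equals $\operatorname{tr}(M\rho(u))+b$ on $\mathcal A$, for some $M\succeq0$ and $b\ge0$. Absorb $b$ into the last diagonal entry of $M$. Evaluation at $\bar u$ then gives $\operatorname{tr}M\le1$. Let $M(y)$ be the admissible matrix of least Frobenius norm. This choice is semialgebraic, hence measurable.

If $\alpha=\|y\|_{\mathcal C}/W>1$, set $M(y)=\alpha M(y/\alpha)-(\alpha-1)M(0)$. Then (13) holds and $\|M(y)\|_F\le2\alpha$. $\square$

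*Proof of Lemma 2.* Put $\sigma_0=\sigma$ and define
$$A_j=P_\delta\sigma_j,\qquad\sigma_{j+1}=4(A_j-A_j^2).$$
Averaging preserves the bounds $0\preceq\cdot\preceq I$, and $4(z-z^2)$ maps $[0,1]$ into itself. Hence $0\preceq\sigma_j\preceq I$ for all $j$. Since $P_\delta\sigma_j=A_j^2+\sigma_{j+1}/4$,
$$P_{(J+1-j)\delta}\,\sigma_j=P_{(J-j)\delta}[A_j^2]+\tfrac14P_{(J-j)\delta}\,\sigma_{j+1}.$$
Iterating this identity from $j=0$ gives (14). $\square$

*Proof of Lemma 3.* By summing over entries, it suffices to treat scalar $f$. Let $c_\alpha$ be the coefficients of $g\mapsto f(y+\sqrt\delta g)$ in the orthonormal Hermite basis. Then $\sum_\alpha c_\alpha^2\le b^2$. A Gaussian change of measure and the Hermite generating function give
$$(P_\delta f)(y+\beta v)=\mathbb E_g\Big[f(y+\sqrt\delta g)\,e^{\beta\langle g,v\rangle/\sqrt\delta-\beta^2\|v\|^2/(2\delta)}\Big]=\sum_\alpha c_\alpha\frac{(\beta v/\sqrt\delta)^\alpha}{\sqrt{\alpha!}}.$$
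Thus $f_i(v)=\delta^{-i/2}\langle(c_\alpha)_{|\alpha|=i},\chi_i(v)\rangle$, where $\chi_i(v)=(v^\alpha/\sqrt{\alpha!})_{|\alpha|=i}$.

The multinomial theorem gives $\langle\chi_i(v),\chi_i(v')\rangle=\langle v,v'\rangle^i/i!$. This implies the pointwise bound. For $i\le t$, Jensen's inequality gives
$$\|\mathbb E\chi_i\chi_i^T\|\le\|\mathbb E\chi_i\chi_i^T\|_F=\big(\mathbb E\langle v,v'\rangle^{2i}\big)^{1/2}/i!\le\tau^i,$$
which implies (15). $\square$

### C. Proof of Theorems 1 and 3

Condition (6) and $m\ge2$ imply $\nu\lambda\le1$ and $m>150$. Hence $\lambda^{-2}\le m/(150t)$, so $1/\eta\le m^t$ and $Tt\le m^{t+1}/2$. Every pencil formed by the method has size at most $1+Tt/\eta\le m^{3t}$. The bound on the running time follows.

A *fresh draw* is a uniformly chosen column $x$ of $X$, with new noise and new masks. Given the current pencil $L$, put
$$v=(\tilde x-\hat x)/4\in\tfrac12\mathcal B,\qquad\Sigma_j=\mathbb E\,h_j(v,\dots,v)h_j(v,\dots,v)^T.$$
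Unless stated otherwise, probabilities refer to a fresh draw, with all learned objects held fixed. The following lemmas are proved in Appendix D.

**Lemma 4.** *For every pencil $L$ of size at most $m^{3t}$, and for either $u=x$ or $u=\tilde x$, we have $\mathbb P(\|L(y_0-u)\|>\lambda)\le\lambda^{2t}$.*

**Lemma 5.** *Suppose that $u\in\mathcal B$ and $\|L(y_0-u)\|\le\lambda$. Then $\Gamma_L\le1/2$ and $\langle u-\hat x,\hat x\rangle\ge0$. If a pencil $L'$ also satisfies $\|L'(y_0-\hat x)\|\ge3\lambda$, then $\Gamma_{L\oplus L'}\ge\Gamma_L+\lambda^2/2$.*

**Lemma 6.** *With probability at least $1-\eta$ over the training batches, at most $\eta N/4$ columns are used, every estimate satisfies $\|\hat\Sigma_j-\Sigma_j\|\le\eta$, and no abort occurs.*

**Lemma 7.** *Suppose that $\|\hat\Sigma_j-\Sigma_j\|\le\eta$ for all $j$. If Subroutine 3 returns $L'$, then $L'$ is a pencil and $\mathbb E\|L'(v)\|^{2t}\ge4\lambda^{2t}$. If it returns "stop", then for every $K$ and every pencil $L^\circ$ of size $K$,*
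$$\mathbb E\|L^\circ(v)\|^{2t}\le16K\lambda^{2t}.\tag{19}$$

We work on the event of Lemma 6.

*1) Termination.* Consider the potential $\mathbb E\min(\Gamma_L,1/2)$, which lies in $[0,1/2]$. Appending a pencil never decreases $\Gamma_L$.

Suppose that a round returns $L'$. Since $\|L'(v)\|\le1$, Lemma 7 gives $\mathbb P(\|L'(v)\|\ge\lambda)\ge3\lambda^{2t}$. By Lemma 4, with probability at least $2\lambda^{2t}$ both
$$\|L'(\tilde x-\hat x)\|\ge4\lambda\qquad\text{and}\qquad\|(L\oplus L')(y_0-\tilde x)\|\le\lambda$$
hold. Lemma 5, applied to $L$ and to $L\oplus L'$, then gives $\Gamma_L+\lambda^2/2\le\Gamma_{L\oplus L'}\le1/2$.

The potential therefore increases by at least $\lambda^{2t+2}$. This cannot happen $T$ times. Hence the loop ends with "stop", and (19) holds for the final $L$.

*2) Reduction to a correlation.* Let $x^\circ$ be the column of $X^\circ$ with the same index as $x$. Expanding $\|x-x^\circ\|^2$ about $\hat x$ gives
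$$\|x-\hat x\|^2\le\|x-x^\circ\|^2+2\langle x-\hat x,x^\circ\rangle-2\langle x-\hat x,\hat x\rangle .$$
The last term, including its sign, is always at most 4. By Lemmas 4 and 5, it is nonpositive except with probability $\lambda^{2t}$. Also $\mathbb E\langle\tilde x-x,x^\circ\rangle=0$. Therefore
$$\mathbb E\|x-\hat x\|^2\le\|X-X^\circ\|_F^2/N+8\,\mathbb E\langle v,x^\circ\rangle+4\lambda^{2t}.\tag{20}$$

*3) Bounding the correlation.* For Theorem 3, inequality (19) gives
$$\mathbb E\langle v,x^\circ\rangle\le B\,\mathbb E\|L^\circ(v)\|\le4BK^{1/(2t)}\lambda.$$

For Theorem 1, observe that $z\mapsto\langle u,z\rangle/\nu$ is a pencil of size one for every $u\in\mathcal B$. Apply (19) with $u=v'$, and average over the independent copy $v'$. This gives $\mathbb E\langle v,v'\rangle^{2t}\le(4\nu\lambda)^{2t}$. Theorem 2 now yields
$$\mathbb E\langle v,x^\circ\rangle\le CwK^{2/t}\log(2K)\sqrt{\nu\lambda}.$$

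*4) Return to the observed matrix.* Conditionally on training, the observations of unused columns retain their original distribution. Every column has squared error at most 4. The used columns and the failure event of Lemma 6 thus add at most $5\eta$ to (20). Since $4\lambda^{2t}+5\eta\le C\lambda^2$ and $\lambda\le1$, inequalities (7) and (11) follow. $\square$

### D. Proofs of Lemmas 4–7

We use the matrix Bernstein inequality [22]. Let $Z_i$ be independent, centered $d\times d'$ matrices with $\|Z_i\|\le b$. If $\sum_i\mathbb EZ_iZ_i^T$ and $\sum_i\mathbb EZ_i^TZ_i$ have norm at most $V$, then
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>z\Big)\le(d+d')\exp\Big(-\frac{z^2/2}{V+bz/3}\Big).\tag{21}$$

*Proof of Lemma 4.* Condition on the column index, and also on $\tilde x$ when $u=\tilde x$. The coordinates of $y_0-u$ are independent and centered. They are bounded by $3\nu/(p_0\sqrt n)$, and their variances sum to at most $2/p_0$.

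Apply (21) with $b=3\nu/m$ and $V=2/m$. Since $\nu\lambda\le1$, the probability is at most
$$2m^{3t}e^{-m\lambda^2/6}=2m^{-2t}\le\lambda^{2t}.\qquad\square$$

*Proof of Lemma 5.* We have $\Psi(z)\ge\langle u,z\rangle-1/2$ and $|\langle y_0-u,L^*Z\rangle|\le\lambda\|Z\|_*$. The objective in (4) is therefore at most $1/2-\lambda\|Z\|_*$. It vanishes at $Z=0$. Hence $\Gamma_L\le1/2$ and $\|\hat Z\|_*\le1/(2\lambda)$.

Put $z=L^*\hat Z$. Shrinking $\hat Z$ cannot increase the objective, so $\langle y_0-\hat x,z\rangle\ge2\lambda\|\hat Z\|_*$. It follows that $\langle u-\hat x,z\rangle\ge0$. The projection property gives $\langle u-\hat x,z-\hat x\rangle\le0$. Subtracting yields $\langle u-\hat x,\hat x\rangle\ge0$.

Finally, choose $Z'$ with $\|Z'\|_*=1$ and $\langle L'(y_0-\hat x),Z'\rangle\ge3\lambda$. The matrix $\hat Z\oplus\lambda Z'$ is feasible for $L\oplus L'$. Since $\nabla\Psi$ is 1-Lipschitz, the objective increases by at least $3\lambda^2-\lambda^2/2-2\lambda^2$. $\square$

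*Proof of Lemma 6.* Fix the history before a batch, and consider a fresh draw. Given $\tilde x$ and $\omega_0$, the vectors $v_1,\dots,v_{2t}$ are independent with mean $v$, and
$$\mathbb Ev_iv_i^T\preceq vv^T+\frac{t\nu^2}{4m}I\preceq I .$$
The vector $\tilde h=h_j(v_1,\dots,v_j)$ is the image of $v_1\otimes\dots\otimes v_j$ under a contraction. It thus has mean $h=h_j(v,\dots,v)$ and second moment at most $I$. Its dimension is at most $n/\eta$.

By the Cauchy–Schwarz and Markov inequalities,
$$\|\mathbb E\zeta-h\|\le\mathbb P(\|\tilde h\|^2>\Lambda)^{1/2}\le\sqrt{n/(\eta\Lambda)}=\eta/8 .$$
Both $h$ and $\mathbb E\zeta$ have norm at most one, and $\zeta'$ is a conditionally independent copy of $\zeta$. Hence $\|\mathbb EY-hh^T\|\le\eta/4$ and $\|\mathbb EY\|\le1$. Moreover, $\|Y\|\le\Lambda$ and
$$\mathbb EY^2\preceq\tfrac12\mathbb E\big[\|\zeta'\|^2\zeta\zeta^T+\|\zeta\|^2\zeta'\zeta'^T\big]\preceq\Lambda I.$$

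Given the history, $\hat\Sigma_j$ is a sum of independent contributions from the unused columns. By (21), it is within $\eta/4$ of its conditional mean, except with probability $(2n/\eta)\exp(-c\eta^2p_1N/\Lambda)$. If at most $\eta N/4$ columns have been used, this conditional mean is within $\eta/2$ of $\Sigma_j$.

The total number of used columns is stochastically dominated by a binomial variable of mean $Ttp_1N=\eta N/8$. It exceeds $\eta N/4$ with probability at most $e^{-\eta N/24}$. A union bound over at most $Tt$ batches, together with (6), bounds the total failure probability by $\eta$.

Finally, $\operatorname{tr}\Sigma_j\le1$, so at most $1/\eta$ eigenvalues of $\Sigma_j$ exceed $\eta$. Weyl's inequality gives $d_j\le1/\eta$, and no abort occurs. $\square$

*Proof of Lemma 7.* Summing the traces of the constraints in (5) gives $\operatorname{tr}G_j\le\operatorname{tr}H_j\le\operatorname{tr}G_{j-1}\le1$ for every feasible point.

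Call a unit vector $R_0$, matrices $R_j,V_j$, and pencils $S_j$ a *chain* if, for $j=1,\dots,t$ and all vectors $f,z$,
$$V_j(f\otimes z)=S_j(z)R_{j-1}f,\qquad R_j=V_jQ_j^T,\qquad\|V_j\|_F\le1.\tag{22}$$
Evaluate $f_j$ and $h_j$ at $(v,\dots,v)$, and put $\Pi_j=I-Q_j^TQ_j$. For any chain,
$$R_jf_j=S_j(v)R_{j-1}f_{j-1}-V_j\Pi_jh_j .$$
Since $\Pi_j\Sigma_j\Pi_j\preceq3\eta I$, the last term has mean square at most $3\eta$. Also $\|S_j(v)\|\le1$. Hence $R_tf_t$ is within $t\sqrt{3\eta}$ of $S_t(v)\cdots S_1(v)R_0$ in root mean square.

The number $\vartheta=\operatorname{tr}(R_t^TR_tQ_t\hat\Sigma_tQ_t^T)\ge0$ is within $\eta$ of $\mathbb E\|R_tf_t\|^2$. Therefore
$$\Big|\sqrt\vartheta-\big(\mathbb E\|S_t(v)\cdots S_1(v)R_0\|^2\big)^{1/2}\Big|\le\sqrt\eta+t\sqrt{3\eta}\le\lambda^t.\tag{23}$$
This remains valid if some $d_j=0$, with the usual conventions for empty matrices.

Suppose first that Subroutine 3 returns $L'$. Its matrices satisfy $V_jQ_j^T=R_j$ and $V_j^TV_j\preceq H_j$. Thus $V_{j,a}=V_j(I\otimes e_a)$ satisfies $V_{j,a}^TV_{j,a}\preceq R_{j-1}^2/n$. Consequently $\sqrt n\,V_{j,a}R_{j-1}^\dagger$ is a contraction, and $V_{j,a}R_{j-1}^\dagger R_{j-1}=V_{j,a}$. So the $S_j$ are pencils and belong to a chain with $\vartheta=\mathrm{val}>9\lambda^{2t}$. Since $\|S_j(v)\|\le\|L'(v)\|$, inequality (23) gives $\mathbb E\|L'(v)\|^{2t}\ge4\lambda^{2t}$.

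Suppose next that it returns "stop", and let $L^\circ$ have size $K$. Take $S_j=L^\circ$ for odd $j$ and $S_j=(L^\circ)^T$ for even $j$. The singular value decomposition gives $\|S_t(v)\cdots S_1(v)\|_F^2\ge\|L^\circ(v)\|^{2t}$. Hence some coordinate vector $R_0$ satisfies
$$\mathbb E\|S_t(v)\cdots S_1(v)R_0\|^2\ge\mathbb E\|L^\circ(v)\|^{2t}/K .$$

Define $V_j$ and $R_j$ by the two equalities in (22), and put $H_j=V_j^TV_j$. Then $G_j=R_j^TR_j$. The constraints in (5) hold because $\|S_j(e_a)\|\le1/\sqrt n$. In particular $\|V_j\|_F\le1$, so this is a chain with $\vartheta\le\mathrm{val}\le9\lambda^{2t}$. Inequality (23) gives (19). $\square$

### E. Proofs of Corollaries 1–3

The choice (8) gives $m^t\le mK^{32/\gamma}$. This yields the condition on $N$ in (6) and the stated running times. It also gives $K^{8/t}\le m^{\gamma/4}$ and $t\log m\le C\gamma^{-1}m^{\gamma/4}\log2K$. Since $1-\gamma/2\ge1/(1+\gamma)$,
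$$K^{8/t}\,\frac{t\log m}{m}\le\frac{C\log2K}{\gamma\,m^{1/(1+\gamma)}}.\tag{24}$$
Either (9) or (12) therefore implies the first condition in (6). Substituting (24) into (7) proves Corollary 1.

For Corollary 2, let $x$ be a column with the largest value of $f$. Put $\mathcal C=\{z:f(z)\le f(x),\ \|z\|\le1\}$. This model contains all columns and has size $K_0+n+1$. The convex set $\mathcal D=\mathcal C-x$ contains zero and has radius at most 2. Let $w_{\mathcal D}=\mathbb E\sup_{z\in\mathcal D}\langle g,z\rangle$.

Append one Gaussian row to $G$ to obtain $G'$. By the Dvoretzky–Milman theorem [23, Thm. 11.3.3], with probability at least $0.99$ the set $G'\mathcal D$ contains the centered open ball of radius $w_{\mathcal D}-C\sqrt{m_0+1}$, if this radius is positive. In that case $G'\mathcal D$ contains a nonzero multiple of the last coordinate vector. Some nonzero $z\in\mathcal D$ then has $Gz=0$, so $x$ is not the unique minimizer. This contradicts the hypothesis. Hence $w_{\mathcal D}=O(\sqrt{m_0})$, and the width of $\mathcal C$ is at most $2w_{\mathcal D}+1=O(\sqrt{m_0})$.

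For Corollary 3, take the $k\times kr$ contractions $A_a=\sqrt{n/(\mu r)}\bigoplus_ie_a^TU^i$. They define a pencil $L^\circ$ of size $kr$. A column $\sum_iU^i\alpha_i$ equals $(L^\circ)^*Z$ for $Z=\sqrt{\mu r}\bigoplus_i\alpha_i^T$, and
$$\|Z\|_*=\sqrt{\mu r}\sum_i\|\alpha_i\|\le\sqrt{\mu sr}.$$
Apply Theorem 3 with $B=\sqrt{\mu sr}$, and use (24). $\square$
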